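# Deterministic Markov Chain Monte Carlo for Gaussian Targets with Hard Constraints, under Restricted Isometry or Nonnegative Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem considered is the evaluation of the mass and the mean of a standard Gaussian vector restricted to a polyhedron. Probit regression with a Gaussian prior has this form. A nested version of zero-variance Markov chain Monte Carlo is constructed that uses no random numbers. It returns the mass with relative error $\varepsilon$, and the mean with error $\varepsilon$, in quasi-polynomial time. The guarantee holds when the Gram matrix of the constraints is nonnegative and sparse, or when it satisfies a restricted isometry condition and the constraints have a margin. The Gram matrix may be singular and the mass exponentially small. Applications are given to separated probit data under arbitrarily vague Gaussian priors, and to the volume of the untruncated fractional independent set polytope of any graph of bounded degree.

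## 1 General idea

Let $a_1,\dots,a_n$ be unit vectors in $\mathbb R^d$, let $s_i(x)=a_i\cdot x-b_i$, and let $\Omega=\{x:s_i(x)\ge0\text{ for all }i\}$. With $\gamma$ the standard Gaussian law, two quantities are wanted:
$$\gamma(\Omega)\qquad\text{and}\qquad \mu=\gamma(\Omega)^{-1}\int_\Omega x\,d\gamma(x).$$
In a probit model written with latent variables [1], they give the marginal likelihood and the Bayesian estimator.

Mira, Solgi and Imparato [26], following [3], reduce the Markov chain Monte Carlo (MCMC) error of Bayesian estimators with zero-variance (ZV) control variates built from polynomials. Some variance is left in general. Their unbiasedness conditions also require boundary terms to vanish, which typically fails when the density jumps at $\partial\Omega$. Such a jump appears in the probit posterior when the data are separated and the prior variance tends to infinity. This paper asks whether the Monte Carlo error can be removed altogether, with the jump present, at a cost far below that of quadrature.

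Write $\Gamma=(a_i\cdot a_j)$. For $K\ge2$, two conditions are considered.

- **C1.** Every principal submatrix of $\Gamma$ of order at most $\lceil n/K\rceil$ has its spectrum in $[1/K,K]$. Moreover, some vector $v$ satisfies
$$a_i\cdot v\ge1\ \text{ for all }i,\qquad |v|^2\le Kn.\tag{1}$$
- **C2.** The entries of $\Gamma$ are nonnegative, and each row has at most $K$ nonzero entries.

Under C2, (1) holds with $v=\sum_i a_i$. Neither condition requires $\Gamma$ to be invertible.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Suppose that C1 or C2 holds and that $b_i\le K$ for all $i$. Given $K$, $\varepsilon\in(0,1)$ and the constraints (readable to any precision), the algorithm returns $\log\gamma(\Omega)$ to within $\varepsilon$, and $\mu$ to within $\varepsilon$ in Euclidean norm, in time*
$$\exp\Big\{C\Big(K+\log\frac{n+d}{\varepsilon}\Big)^{C}\Big\}.$$

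The Gaussian variance is split into many small portions. Each portion is integrated by a Langevin chain and a first-degree ZV estimator, with the drift supplied by the next chain. The innovations of each chain come from a finite list that integrates polynomial control variates almost exactly, and the whole list is used.

The difficulty is that such a list handles only smooth functions, and the constraints are not smooth. However, the constraints that are nearly active at a typical point split into small, well-separated blocks. Each block can then be given its own share of the Gaussian noise, which smooths it exactly. The blocks appear only in the analysis, and the algorithm never has to find them.

Randomized polynomial-time algorithms for Gaussian volume are known [13], while deterministic volume computation is intractable in the oracle model [5]. Gamarnik and Smedira [19] ask for deterministic counterparts of MCMC integration. Correlation decay and polynomial interpolation provide them under weak-interaction hypotheses [6, 10, 18, 19], and discrete chains are derandomized in [17]. The estimate of [7] applies to general polyhedra but has an exponential error factor. Pseudorandom generators for polyhedra [21, 27] control the additive error, so they do not resolve exponentially small probabilities. Deterministic driving sequences and moment-matching rules are studied in [12, 24].

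Several ingredients are borrowed. The sequence of Gaussian scales is that of stochastic localization [16]. Small moment-matching steps are used in [22], the splitting of a covariance matrix to decouple coordinates in [8], and Hermite control variates in the innovations in [9]. The contribution here is the relative-error guarantee with hard constraints. I know of no earlier deterministic quasi-polynomial algorithm covering either of the classes C1 and C2.

**Conventions.** Put $N=n+d$ and $L=\lceil C_0(K+\log(N/\varepsilon))\rceil$. The absolute constant $C_0$ is large and is fixed last. The letter $C$ denotes absolute constants that do not depend on $C_0$. A quantity is *negligible* if it is at most $CN^Ce^{-L/C}$. The letters $G,G'$ denote independent standard Gaussian vectors, and $\Phi$ is the normal distribution function.

Any law with density $e^{-|x|^2/2}$ times a log-concave function satisfies [4]
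$$\operatorname{Var}f\le\mathbb E|\nabla f|^2,\qquad \mathbb E e^{f-\mathbb Ef}\le e^{\operatorname{Lip}(f)^2/2}.\tag{2}$$

A polyhedron is *admissible* if it lies in dimension at most $N$ and its $n$ unit normals satisfy C1 or C2. Its offsets are arbitrary. For such an $\Omega$, let $\pi_z$ be the law of $z+G$ given $z+G\in\Omega$. Let $m(z)$ be its mean, and call $U(z)=-\log\mathbb P(z+G\in\Omega)$ the *potential*. Then
$$\nabla U(z)=z-m(z),\qquad 0\preceq\nabla m\preceq I.$$
Put $\Omega_L=\{z:s_i(z)\ge-L\text{ for all }i\}$. For $z\in\Omega_L$, at the point $z+2Lv$ one has $|\nabla U|^2\le2U\le1$. Hence
$$|\nabla U(z)|\le3L|v|\qquad(z\in\Omega_L).\tag{3}$$

## 2 Choice of the chains

Set
$$\eta=\Big(\frac{\varepsilon}{NL}\Big)^4,\qquad c=L^{-25},\qquad\rho_l=(1+c^2)^{-l/2},\qquad\tau_l=c\rho_{l+1},$$
so that $\rho_l^2=\rho_{l+1}^2+\tau_l^2$. Let $\ell$ be the first index with $\rho_\ell\le\eta^{19}$. The constraints are softened on the very small scale $\eta$:
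$$V(x)=-\sum_i\log\Phi\big(s_i(x)/\eta\big),\qquad V_l(z)=-\log\mathbb Ee^{-V(z+\rho_lG)},\qquad g_l=\nabla V_l.$$
Thus $V_0$ is close to $U$, and $g_\ell$ is close to the explicit function $\nabla V$.

Let $Y$ have density $\pi_{l,z}(y)\propto\exp\{-|y-z|^2/(2\tau_l^2)-V_{l+1}(y)\}$. Then
$$g_l(z)=\tau_l^{-2}\,\mathbb E(z-Y)=\mathbb E\,g_{l+1}(Y).\tag{4}$$
The two integrands differ by the score of $\pi_{l,z}$. The second is therefore a first-degree ZV re-normalization of the first.

Take $h=e^{-L}$ and $J=\lceil e^{2L}\rceil$. For a vector field $g$ and innovations $\xi_0,\dots,\xi_{J-1}\in\mathbb R^d$, consider the Langevin chain
$$Y_j=z+\tau_l\zeta_j,\qquad\zeta_{j+1}=(1-h)\zeta_j-h\tau_l\,g(Y_j)+\sqrt{2h}\,\xi_j,\qquad\zeta_0=0.\tag{5}$$
With $g=g_{l+1}$ and independent Gaussian innovations, it approximately samples $\pi_{l,z}$.

## 3 Choice of the innovations

Let $p=dJ$, $B=10L$ and $k=L^{C_1}$, where the integer $C_1$ is fixed in Section 4. Evaluate a uniformly random polynomial of degree less than $2k$, over the field with $2^B$ elements, at $p$ distinct points. Read the values as integers $t_1,\dots,t_p\in\{0,\dots,2^B-1\}$. With independent uniform variables $\upsilon_i$ on $(0,1)$, let $\nu$ be the law of
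$$\xi=\big(\Phi^{-1}(2^{-B}(t_i+\upsilon_i))\big)_{i\le p}.$$
Any $2k$ coordinates of $\xi$ are independent standard normals. So $\nu$ and $\gamma$ give the same integral to every polynomial of degree at most $2k$.

Using the chain (5), define
$$\mathcal T_lg(z)=\mathbb E_\nu\,\frac1J\sum_{j<J}g(Y_j),\qquad\hat g_\ell=\nabla V,\qquad\hat g_l=\mathcal T_l\,\hat g_{l+1}.\tag{6}$$
The algorithm evaluates this recursion with every $\upsilon_i$ replaced by $1/2$. Each expectation becomes an average of $2^{2kB}$ terms. Since $\ell\le L^C$, one evaluation of $\hat g_0$ costs $\exp(L^C)$ operations.

The next lemma controls the propagation of errors. A field $g$ is *$\beta$-cocoercive* if $\langle g(z)-g(z'),z-z'\rangle\ge\beta|g(z)-g(z')|^2$ for all $z,z'$. Such a field is $\beta^{-1}$-Lipschitz.

**Lemma 1.** *Let $\hat g$ be $\beta$-cocoercive, with $\beta\ge16\tau_l^2$. Then $\mathcal T_l\hat g$ is $(\beta+\tau_l^2/4)$-cocoercive. For any field $g$,*
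$$|\mathcal T_l\hat g(z)-\mathcal T_lg(z)|\le\Big(1+\frac{\tau_l^2}{4\beta}\Big)^5\,\mathbb E_\nu\frac1J\sum_{j<J}|\hat g-g|(Y_j),$$
*where $Y_j$ is the chain with drift $g$. The same holds for any other law of the innovations with finite mean.*

The proof is in Appendix B.

## 4 Control variates and regular maps

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^p,\gamma)$ onto polynomials of degree at most $k$, applied coordinatewise to vector-valued functions. For the target $\gamma$, the optimal ZV re-normalization of $F$ with trial polynomials of degree $k$ is $F-\Pi F+\mathbb E_\gamma F$. The choice of $\nu$ gives
$$\mathbb E_\nu\Pi F=\mathbb E_\gamma F,\qquad\|\Pi F\|_{L^2(\nu)}\le\|F\|_{L^2(\gamma)}.\tag{7}$$

The remainder $F-\Pi F$ must be shown to be small under $\nu$, and smallness under $\gamma$ does not imply this. The approach is to follow $\Pi$ through the operations that build $F$. Define the *defect* of a map $H$ on $F$ by
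$$\operatorname{def}(H,F)=\mathbb E_\nu\,\big|H(\Pi F)-\Pi(H\circ F)\big|.$$
If $F$ has at most $N$ coordinates, comparing both terms with $H(\mathbb E_\gamma F)$ gives
$$\operatorname{def}(H,F)\le2\sqrt N\operatorname{Lip}(H)\operatorname{Lip}(F).\tag{8}$$

For a smooth map $F$ between Euclidean spaces, put
$$[F]_j=\sup_{x,\ |u|=1}\|\nabla^j(u\cdot F)(x)\|_{HS},\qquad\langle F\rangle(t)=\sum_{j\ge1}[F]_j\frac{t^j}{j!},$$
where $HS$ denotes the Hilbert–Schmidt norm. Call $F$ *$\Lambda$-regular* if $[F]_j\le j!\,\Lambda^j$ for all $j\ge1$. Throughout, $\Lambda\ge1$.

**Lemma 2.** *(a) Coefficient by coefficient, $\langle H\circ F\rangle\le\langle H\rangle\circ\langle F\rangle$. In particular, the composition of a $\Lambda$-regular map and a $\Lambda'$-regular map is $2\Lambda\Lambda'$-regular.*

*(b) For every polyhedron with nonempty interior, $m$ and $\nabla U$ are $1$-regular.*

**Proposition 1.** *For each $a\ge1$ there is $C(a)$ such that the following holds when $L\ge C(a)$ and $k\ge L^{C(a)}$. If $R\le L^a$, $\phi:\mathbb R^R\to\mathbb R$ is $1$-regular and $F:\mathbb R^p\to\mathbb R^R$ is $L^a$-regular, then $\operatorname{def}(\phi,F)\le e^{-L}$.*

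Both are proved in Appendix A. Proposition 1 is needed for only one absolute value of $a$, and this fixes $C_1$.

Small defects survive Gaussian smoothing. Let $W$ be convex with $\Lambda$-regular gradient, let $M$ be a matrix with $\|M\|\le1$, and put
$$W^+(y)=-\log\mathbb Ee^{-W(y+MG)}.$$
Then $\nabla W^+(y)=\mathbb E\nabla W(y+M\zeta)$, where $\zeta$ has density proportional to $e^{-|\zeta|^2/2-W(y+M\zeta)}$. For any step $h\le1/(1+\Lambda)$, the corresponding chain is
$$X_j=y+M\zeta_j,\qquad\zeta_{j+1}=(1-h)\zeta_j-hM^{T}\nabla W(X_j)+\sqrt{2h}\,\omega_j,\qquad\zeta_0=0.\tag{9}$$
For independent standard Gaussian $\omega_j$, in dimension at most $N$, Theorem 1 of [14] bounds the quadratic Wasserstein distance:
$$\mathcal W_2(\zeta_j,\zeta)\le(1-h)^j\big(|M^T\nabla W^+(y)|+\sqrt N\big)+C\Lambda\sqrt{hN}.\tag{10}$$

**Proposition 2.** *Let $Y$ be a $\Lambda$-regular function of $\xi$. For a fixed sequence $\omega$, let $X_j^\omega$ be the function of $\xi$ obtained by running (9) from $y=Y(\xi)$. Then $X_j^\omega$ is $36\Lambda^4$-regular and $\operatorname{Lip}(X_j^\omega)\le2\Lambda\operatorname{Lip}(Y)$. With $\omega$ standard Gaussian,*
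$$\operatorname{def}(\nabla W^+,Y)\le2\Lambda\,\limsup_{h\to0}\,\limsup_{j\to\infty}\,\mathbb E_\omega\operatorname{def}(\nabla W,X_j^\omega).$$

The proof is in Appendix B. These auxiliary chains are never run.

## 5 Hard constraints and bias

A set $S$ of constraints is *tame* if it can be partitioned into blocks of size at most $L^2$ such that
$$L^{-1}\sum_t|y_t|^2\le\Big|\sum_ty_t\Big|^2\le L\sum_t|y_t|^2$$
whenever each $y_t$ lies in the span of the normals of block $t$. Subsets of tame sets are tame.

**Proposition 3.** *Let $\Omega$ be admissible, $z\in\Omega_L$ and $X\sim\pi_z$. Except with negligible probability, the set $\{i:s_i(X)\le L^{-6}\}$ is tame.*

The following consequence is the central step.

**Proposition 4.** *Let $\Omega$ be admissible, with potential $U$. Let $Y$ be a $1$-regular function of $\xi$ with $\operatorname{Lip}(Y)\le2c$. If $\gamma(Y\notin\Omega_L)$ is negligible, then $\operatorname{def}(\nabla U,Y)$ is negligible.*

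Both are proved in Appendix C. Proposition 4 makes one level of (6) almost unbiased, provided its centre $z$ is not far outside $\Omega$. Appendix D shows that the centres rarely stray so far, which gives the global bound.

**Proposition 5.** *Under the hypotheses of Theorem 1, $|\hat g_0(tv)-g_0(tv)|\le2\eta$ for $0\le t\le2L$. The implemented value, with $\upsilon_i=1/2$ and $L^C$ binary digits, is within $3\eta$ of $g_0(tv)$.*

**Proof of Theorem 1.** A vector $v$ satisfying (1) can be found by convex quadratic programming, after doubling $K$ to allow for rounding.

One has $e^{-V_0(z)}=\mathbb P\{s_i(z+G)+\eta G_i'\ge0\text{ for all }i\}$. By (1),
$$\mathbb Ee^{-U(z-\eta|G'|v)}\le e^{-V_0(z)}\le\mathbb Ee^{-U(z+\eta|G'|v)}.$$
For $|z|\le1$, (3) and $0\preceq\nabla^2U\preceq I$ therefore give $|V_0(z)-U(z)|\le\delta:=C\eta L^2n^{3/2}$. The Hessian of $V_0-U$ has norm at most $1$, so $|g_0(0)-\nabla U(0)|\le2\sqrt\delta$. Since $\mu=-\nabla U(0)$, the implemented value of $-\hat g_0(0)$ is within $\varepsilon$ of $\mu$.

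Next, $\log\gamma(\Omega)=-U(0)$, and
$$-V_0(0)=\int_0^{2L}v\cdot g_0(tv)\,dt-V_0(2Lv).$$
The last term is negligible, and the integrand is $|v|^2$-Lipschitz. A Riemann sum with $\lceil1/\eta\rceil$ points, computed as in Proposition 5, gives $\log\gamma(\Omega)$ to within $\varepsilon$. The total cost is $\exp(L^C)$. ∎

## 6 Examples

### 6.1 Probit model

Let $\mathbb P(y_i=1\mid\beta)=\Phi(x_i\cdot\beta)$, with $x_i\ne0$ and prior $\beta\sim\mathcal N(0,\sigma^2I_d)$. Write $\bar x_i=(2y_i-1)x_i/|x_i|$.

**Corollary 1.** *Suppose that the $\bar x_i$ satisfy C1 or C2. Then the log marginal likelihood can be computed to within $\varepsilon$, and the posterior mean to within $\sigma\varepsilon$, deterministically and in the time of Theorem 1. The time bound does not depend on $\sigma$ or on the norms $|x_i|$.*

*Proof.* Define $\alpha_i\in(0,\pi/2)$ by $\cot\alpha_i=\sigma|x_i|$. In $\mathbb R^{d+n}$ put $a_i=(\cos\alpha_i\,\bar x_i,\ \sin\alpha_i\,e_i)$ and $b_i=0$, where $e_i$ is the $i$th coordinate vector of $\mathbb R^n$. The marginal likelihood is $\gamma(\Omega)$, and the posterior mean is $\sigma$ times the first $d$ coordinates of $\mu$.

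If $\bar\Gamma$ is the Gram matrix of the $\bar x_i$ and $D=\operatorname{diag}(\cos\alpha_i)$, then $\Gamma=D\bar\Gamma D+I-D^2$. This preserves C2 and the spectral bounds in C1. The vector $(v,\mathbf 1)$ satisfies (1) with $K+1$ in place of $K$. ∎

These data are separated. The corollary thus concerns a case excluded from the probit analysis of [26], which assumes that the maximum likelihood estimate exists.

### 6.2 Gaussian covariates

Fix $\alpha\ge1$ and $\kappa>0$. Let the $x_i$ be independent $\mathcal N(0,I_d)$ vectors, with $d\le n\le\alpha d$. Take $K$ large in terms of $\alpha$ and $\kappa$, and let $d$ be large. Then $t=\lceil n/K\rceil$ satisfies $t\le d/16$ and $\binom nt\le e^{d/64}$.

Any fixed $t$ rows have singular values in $[\sqrt d/2,\,3\sqrt d/2]$ except with probability $2e^{-d/32}$ [15]. So with probability at least $1-2e^{-d/64}$, the spectral part of C1 holds for all response vectors at once. If a unit vector $\beta_0$ satisfies $(2y_i-1)x_i\cdot\beta_0\ge\kappa$ for all $i$, then $v=3\sqrt d\,\beta_0/(2\kappa)$ satisfies (1).

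On this event, every response vector separable with margin $\kappa$ is handled in time $\exp\{O(\log^C(d/\varepsilon))\}$, for every $\sigma$. Theorem 1 also covers the limit $\sigma=\infty$, where the marginal likelihood is the fraction of the sphere that classifies all observations correctly.

### 6.3 The fractional independent set polytope

For a graph on $d$ vertices with maximum degree $\Delta$, let
$$\mathcal P=\{t\in[0,1]^d:\ t_u+t_w\le1\text{ for every edge }uw\}.$$
Its volume is approximated deterministically in [18] after truncating the coordinates to $[0,\frac12+O(\Delta^{-2})]$, and in [10] after truncating to $[0,\frac12+O(\Delta^{-1})]$. No truncation is needed here.

**Corollary 2.** *The volume of $\mathcal P$ can be computed deterministically to within a factor $e^{\pm\varepsilon}$ in time $\exp\{C(\Delta+\log(d/\varepsilon))^C\}$.*

*Proof.* Under $t_u=\Phi(-x_u)$, the volume becomes the Gaussian measure of the cone $\{x:x_u+x_w\ge0\text{ for every edge }uw\}$. Its normals satisfy C2 with $K=2\Delta$. ∎

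## 7 Discussion

The ZV principle enters the construction twice. Its linear form (4), in the state variable, passes the computation from one scale to the next. Its high-degree form (7), in the innovations, replaces the random numbers. No coefficients are fitted in either use.

Theorem 1 is a result about complexity. The exponent $C$ is large, and the method is not proposed for practical work. Polynomial time is not obtained, and neither the logit model nor arbitrary polyhedra are covered.

Apart from (1), conditions C1 and C2 are used only through Proposition 3. Any other class with these two properties, closed under the lifting in Appendix D, would be handled in the same way. For general polyhedra the argument stops at that proposition, because many nearly parallel constraints can be nearly active together.

## Appendix A: regular maps

### Proof of Lemma 2

(a) By Faà di Bruno's formula, $\nabla^j(u\cdot H\circ F)$ is a sum over the partitions of $\{1,\dots,j\}$. Consider a partition with block sizes $j_1,\dots,j_i$. Up to a permutation of indices, its term is the image of $\nabla^i(u\cdot H)$ under the tensor product of the maps $u'\mapsto\nabla^{j_t}(u'\cdot F)$. Its norm is at most $[H]_i\prod_t[F]_{j_t}$. Summing gives the first claim, and composing two geometric series gives the second.

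(b) Let $X\sim\pi_z$. For a symmetric $j$-tensor $T$, define the Appell polynomial
$$P_T(x)=\big\langle T,\ \nabla_\theta^j\big(e^{\theta\cdot x}/\mathbb Ee^{\theta\cdot X}\big)\big|_{\theta=0}\big\rangle.$$
For $j\ge1$ it has mean zero, and $\partial_iP_T=jP_{T(e_i,\cdot)}$. Induction with (2) gives $\|P_T\|_{L^2(\pi_z)}\le j!\|T\|_{HS}$. For a unit vector $u$,
$$\langle\nabla^j(u\cdot m)(z),T\rangle=\operatorname{Cov}(u\cdot X,P_T(X))\le j!\|T\|_{HS}.$$
So $m$ is $1$-regular. So is $\nabla U=z-m$, because $0\preceq I-\nabla m\preceq I$. ∎

No novelty is claimed for part (b). Much stronger cumulant bounds are proved in [11].

### Polynomial approximation

In this subsection, norms are taken under $\gamma$. The use of a holomorphic semigroup on high-degree functions goes back to [25].

**Lemma 3.** *Let $F$ be scalar and $\Lambda$-regular. For every integer $q\ge1$ there is a polynomial $Q$ of degree at most $Cq^5\Lambda^4$ with $\|F-Q\|_4\le C\Lambda2^{-q}$.*

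*Proof.* Let $T_s$ be the Ornstein–Uhlenbeck semigroup, which multiplies the Hermite component $F_j$ by $e^{-js}$. It is a contraction on $L^4$ for complex $s$ with $|\arg s|\le\pi/4$ [23]. It is a contraction from $L^2$ to $L^4$ for $s=\frac12\log3$ [4]. Let $\mathcal P_D$ denote the polynomials of degree at most $D$. The first step is
$$\operatorname{dist}_{L^4}(T_sF,\mathcal P_D)\le e^{-Ds^2/7}\|F\|_4\qquad(0<s\le1).\tag{11}$$

By density it suffices to prove (11) for a polynomial $F$. Let $f$ annihilate $\mathcal P_D$, with $\|f\|_{4/3}\le1$, and put $\varphi(s)=\mathbb E[f\,T_sF]$. On the rays $|\arg s|=\pi/4$ one has $|\varphi|\le\|F\|_4$. On the arc $|s|=1$ between them, $\operatorname{Re}s-\frac12\log3>\frac17$. Only degrees above $D$ contribute to $\varphi$, so $|\varphi|\le e^{-D/7}\|F\|_4$ there. The maximum principle for $e^{Ds^2/7}\varphi(s)$ and duality give (11).

Now centre $F$, so that $\|F\|_8\le C\Lambda$ by (2). The identity
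$$\sum_jj(j-1)\cdots(j-2q+1)\|F_j\|_2^2=\mathbb E\|\nabla^{2q}F\|_{HS}^2$$
gives, on treating $j<4q$ separately, $\sum_jj^{2q}\|F_j\|_2^2\le2(8q^2\Lambda^2)^{2q}$. With $s=(16q\Lambda)^{-2}$ it follows that
$$\|(I-T_s)^qF\|_2\le\sqrt2\cdot32^{-q},\qquad\|(I-T_s)^qF\|_8\le C\Lambda2^q.$$
By Hölder's inequality, $\|(I-T_s)^qF\|_4\le C\Lambda2^{-q}$.

Finally, $F-(I-T_s)^qF$ is a combination of $T_sF,\dots,T_{qs}F$ whose coefficients have absolute sum at most $2^q$. Apply (11) to each term with $D=\lceil14q/s^2\rceil$. ∎

### Proof of Proposition 1

*Products.* Suppose that $F_1,F_2$ are within $\delta$ in $L^4(\gamma)$ of polynomials $Q_1,Q_2$ of degree at most $k/2$. Compare both $\Pi(F_1F_2)$ and $\Pi F_1\,\Pi F_2$ with $Q_1Q_2$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E_\nu|\Pi(F_1F_2)-\Pi F_1\,\Pi F_2|\le2\delta\big(\|F_1\|_4+\|F_2\|_4+\delta\big).\tag{12}$$

*Characters.* After translations, assume $\mathbb E_\gamma F=0$ and $\phi(0)=0$. Put $\Theta=R^2L^2$ and $H=\theta\cdot F$, with $|\theta|\le\Theta$. Pointwise,
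$$\frac d{ds}\Big(e^{-is\Pi H}\,\Pi e^{isH}\Big)=ie^{-is\Pi H}\Big(\Pi(He^{isH})-\Pi H\;\Pi e^{isH}\Big).$$
For $0\le s\le1$, the functions $H$, $\cos sH$ and $\sin sH$ are $2\Theta L^a$-regular. By Lemma 3 and (12), the right side has $L^1(\nu)$ norm at most $e^{-\Theta}$ once $k\ge L^{C(a)}$. Integrating in $s$ shows that $y\mapsto e^{i\theta\cdot y}$ has defect at most $e^{-\Theta}$ on $F$. For $|\theta|>\Theta$, its defect is at most $2$.

*General functions.* Put $A=e^{2L}$ and $\phi_A(y)=\phi(y)e^{-|y|^2/A^2}$. Since $|\phi-\phi_A|\le|y|^2/A$, replacing $\phi$ by $\phi_A$ changes the defect by at most $CRL^{2a}/A$.

By regularity, $\phi$ extends holomorphically, with $|\phi(y+iy')|\le|y|+1$ for $|y'|\le1/2$. Shifting the contour gives
$$\phi_A(y)=\int e^{i\theta\cdot y}\hat\phi(\theta)\,d\theta,\qquad|\hat\phi(\theta)|\le(CA)^{2R}e^{-|\theta|/2}.$$
Integrating the bounds for characters yields $\operatorname{def}(\phi_A,F)\le(CAR)^{2R}e^{-\Theta/4}$. For large $L$ the two errors sum to at most $e^{-L}$. ∎

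## Appendix B: Langevin chains

### Proof of Lemma 1

Write $\tau=\tau_l$ and $T=hJ$. A bar denotes the average over $j<J$.

Run (5) with drift $\hat g$ from $z$ and from $z'$, using the same innovations. Let $e_j$ be the difference of the $\zeta_j$, and $f_j$ the difference of the drifts. Then $e_{j+1}=e_j-h(e_j+\tau f_j)$ and $e_0=0$. Summing the increments of $e_j$ and of $|e_j|^2$ gives
$$\tau\bar f=-\bar e-\frac{e_J}T,\qquad-\tau\,\overline{\langle e,f\rangle}\ge\frac{|e_J|^2}{2T}+(1-h)\overline{|e|^2}-h\tau^2\overline{|f|^2}.$$
Since $h\le1/8$ and $T\ge2$, the first two terms on the right of the inequality sum to at least $\frac38\tau^2|\bar f|^2$. Cocoercivity gives $\langle z-z'+\tau e_j,f_j\rangle\ge\beta|f_j|^2$. Hence
$$\langle z-z',\bar f\rangle\ge(\beta-h\tau^2)\overline{|f|^2}+\tfrac38\tau^2|\bar f|^2\ge(\beta+\tau^2/4)|\bar f|^2.$$
By Jensen's inequality, this survives averaging over the innovations.

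For the second claim, run the chains with drifts $\hat g$ and $g$ from the same $z$, and define $e_j,f_j$ in the same way. The recursion gives $\overline{|e|}\le\tau\overline{|f|}$. Also $|f_j|\le\tau|e_j|/\beta+|\hat g-g|(Y_j)$. Thus
$$\overline{|f|}\le(1-\tau^2/\beta)^{-1}\,\overline{|\hat g-g|(Y)}.$$
It remains to note that $(1-x)^{-1}\le(1+x/4)^5$ for $0\le x\le1/16$. ∎

### Proof of Proposition 2

*Regularity.* Differentiate (9) $i$ times in $\xi$. The term containing $\nabla^i\zeta_j$ is multiplied by $(1-h)I-hM^T\nabla^2W\,M$, whose norm is at most $1-h$. For $i=1$ this gives $[\zeta_j]_1\le\Lambda[Y]_1$, and hence the Lipschitz bound.

Put $t=1/(36\Lambda^4)$, $u=\langle Y\rangle(t)\le1/(18\Lambda^3)$ and $w_j=\langle\zeta_j\rangle(t)$. Bounding the other terms as in Lemma 2(a) gives
$$w_{j+1}\le(1-h)w_j+h\Big(\Lambda u+\sum_{i\ge2}\Lambda^i(u+w_j)^i\Big).$$
If $w_j\le2\Lambda u$, the sum is at most $18\Lambda^4u^2\le\Lambda u$. So $w_j\le2\Lambda u$ for all $j$. Therefore $\langle X_j^\omega\rangle(t)\le1$, which implies $t^{-1}$-regularity.

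*Defect.* Let $\tilde\zeta_j,\tilde X_j$ be the chain run from $y=\Pi Y$. Put $d_j=\operatorname{def}(\nabla W,X_j^\omega)$ and $r_j=\mathbb E_\nu|\tilde\zeta_j-\Pi\zeta_j|$. Apply $\Pi$ to (9). This shows that $\Pi\zeta_j$ obeys the same recursion as $\tilde\zeta_j$, up to an error of $L^1(\nu)$ norm at most $hd_j$. One step contracts distances by the factor $1-h$, so
$$r_{j+1}\le(1-h)r_j+hd_j,\qquad\mathbb E_\nu\big|\nabla W(\tilde X_j)-\Pi\big(\nabla W(X_j^\omega)\big)\big|\le\Lambda r_j+d_j.\tag{13}$$

Let $H_{h,j}(y)$ be the mean over $\omega$ of $\nabla W(X_j)$, for the chain run from $y$. Since $\Pi$ commutes with $\mathbb E_\omega$,
$$\limsup_j\operatorname{def}(H_{h,j},Y)\le(1+\Lambda)\limsup_j\mathbb E_\omega d_j.$$
By (10), $|H_{h,j}(y)-\nabla W^+(y)|/(1+|y|)$ tends to zero uniformly as $j\to\infty$ and then $h\to0$. The claim follows from (7). ∎

The only property of the innovations used in (13) is $\Pi\omega_j=\omega_j$. So (13) also holds when $\omega_j=\xi_j$.

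## Appendix C: nearly active constraints

### Proof of Proposition 3

Write $S=\{i:s_i(X)\le L^{-6}\}$.

*Under C2.* Join $i\ne j$ when $\Gamma_{ij}\ne0$. Different components of $S$ have orthogonal spans. It therefore suffices to exclude a component with more than $L^2$ vertices.

Such a component contains $L$ pairwise non-adjacent vertices that form a connected set in the square of the graph. Indeed, as in [2], one can repeatedly add a vertex at distance exactly two from those already chosen, since closed neighbourhoods have at most $K\le L$ vertices. There are at most $n(eK^2)^L$ such sets $T$.

For a fixed $T$, the vectors $a_i$, $i\in T$, are orthonormal. Condition on the component of $X$ orthogonal to them. The variables $s_i(X)$, $i\in T$, are then independent $\mathcal N(s_i(z),1)$ variables, truncated to $[0,\infty)$ and conditioned on a further event. That event is increasing, because $\Gamma$ has nonnegative entries. Each truncated density is at most $L+1$, because $s_i(z)\ge-L$.

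By Harris's inequality [20], a decreasing and an increasing event are negatively correlated under a product measure. Hence $\mathbb P(T\subseteq S)\le((L+1)L^{-6})^L$. A union bound over $T$ finishes this case.

*Under C1.* Put $t=\lceil n/K\rceil$. If $t<L$, then $n<L^2$ and every set is tame, as a single block. Assume $t\ge L$. Sets of size at most $t$ are tame, with singleton blocks. So it suffices to bound $\pi_z(|S|\ge t)$.

Let $\rho=L^{-4}/9$. Without conditioning on $\Omega$, write $X=Z+\rho G$, where $Z\sim\mathcal N(z,(1-\rho^2)I)$ is independent of $G$. Let $E=\{s_i(Z)\ge-2\rho L\text{ for all }i\}$.

Given $X$, the vector $Z$ is normal with mean $(1-\rho^2)X+\rho^2z$ and covariance at most $\rho^2I$. So $\mathbb P(E\mid X)\ge1/2$ when $X\in\Omega$. Given $Z$, any $t$ of the variables $s_i(X)$ have joint density at most $(\sqrt K/\rho)^t$. Therefore
$$\mathbb P(X\in\Omega,\ |S|\ge t)\le2\,\mathbb P(E)\binom nt\Big(\frac{\sqrt K}{\rho L^6}\Big)^t.$$

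Given $Z$ in $E$, the point $X+3\rho Lv$ lies in $\Omega$ with probability at least $1/2$. Convexity of $U$, the bound (3) and $|v|^2\le L^2t$ give
$$\mathbb P(E)\le2e^{-U(z+3\rho Lv)}\le2e^{-U(z)+9\rho L^2|v|^2}\le2e^{-U(z)+t}.$$
Divide by $e^{-U(z)}$ and use $\binom nt\le(eL)^t$. The result is $\pi_z(|S|\ge t)\le4(9e^2L^{-1/2})^t\le4e^{-L}$. ∎

### Two lemmas

Let $\Omega^S,\pi_z^S,m^S,U^S$ refer to the polyhedron defined by the constraints in $S$ alone.

**Lemma 4.** *Suppose that $s_i(m(z))\ge L$ for all $i\notin S$, or that $s_i(m^S(z))\ge L$ for all $i\notin S$. Then $|m(z)-m^S(z)|$ is negligible.*

*Proof.* Put $w=\pi_z^S(\Omega)$. By (2) and the Cauchy–Schwarz inequality, $|m(z)-m^S(z)|^2\le(1-w)/w$. Under the second hypothesis, (2) gives $1-w\le ne^{-L^2/2}$.

Under the first, let $f=\min\{1,\min_{i\notin S}s_i^+\}$. Then $\delta:=\pi_z(f<1)\le ne^{-(L-1)^2/2}$. The Poincaré inequality for $\pi_z^S$ gives
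$$(1-w)\,w\,(1-\delta)\le\operatorname{Var}_{\pi_z^S}f\le w\delta,$$
so $1-w\le2\delta$. ∎

**Lemma 5.** *If $S$ is tame and $F$ is $L^C$-regular, then $\operatorname{def}(m^S,F)=\operatorname{def}(\nabla U^S,F)$ is negligible.*

*Proof.* Assume that $S$ is nonempty. Choose an orthonormal basis of the span of each block, and let these vectors be the rows of a matrix $A$. The spectrum of $AA^T$ lies in $[1/L,L]$. Moreover $\Omega^S=\{x:\sqrt L\,Ax\in\Omega_*\}$, where $\Omega_*$ is a product of polyhedra, each of dimension at most $L^2$. Let $U_*$ be the potential of $\Omega_*$, and put
$$M=\big(I-L^{-1}A^T(AA^T)^{-2}A\big)^{1/2},\qquad W(y)=U_*(\sqrt L\,Ay).$$
Then $0\preceq M\preceq I$, and $\sqrt L\,AG$ has the same law as $\sqrt L\,AMG+G'$. Hence $U^S=W^+$.

By Lemma 2(b), $\nabla W$ is $L^2$-regular. Each coordinate of $\nabla U_*$ is a $1$-regular function of at most $L^2$ variables. Proposition 1 therefore makes the defect of $\nabla W$ negligible on each of the maps $X_j^\omega$ built from $F$. Proposition 2 completes the proof. ∎

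### Proof of Proposition 4

Put $r=L^{-8}$. In this proof, primes refer to the admissible polyhedron $\Omega/r$. Take $W(x)=U'(x/r)$ and $M=\sqrt{1-r^2}\,I$. Then $W^+=U$, and $\nabla W$ is $r^{-2}$-regular.

By Proposition 2, the map $F=X_j^\omega/r$ is $L^C$-regular and $1$-Lipschitz. Also $\operatorname{def}(\nabla W,X_j^\omega)=r^{-1}\operatorname{def}(m',F)$. Define
$$S=\{i:\ \mathbb E_\gamma\,s_i'(m'(F))\le2L\}.$$
This set depends on $\omega$, $h$ and $j$, but not on $\xi$. In view of Proposition 2 and (8), it is enough to prove two claims.

*Claim 1: if $S$ is tame, then $\operatorname{def}(m',F)$ is negligible.*

Let $\Delta=m'-(m')^S$, which is $1$-Lipschitz. By (2) and Lemma 4, $|\Delta(F)|$ is negligible outside a set of negligible $\gamma$-measure. It is also a $1$-Lipschitz function of $\xi$, so its $L^4(\gamma)$ norm is at most $C$. Its $L^2(\gamma)$ norm is therefore negligible. By Lemma 5 and (7),
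$$\mathbb E_\nu\big|(m')^S(\Pi F)-\Pi(m'(F))\big|\quad\text{is negligible}.\tag{14}$$

The function $\chi(t)=\log(1+e^t)$ is $1$-regular, since $|\chi'|\le1$ on the strip $|\operatorname{Im}t|\le\pi/2$. For $i\notin S$, apply Proposition 1 to $\chi$ and $L-s_i'(m'(F))$. Together with (7) and (14), this shows that
$$\mathbb E_\nu\,\chi\big(L-s_i'((m')^S(\Pi F))\big)$$
differs negligibly from $\mathbb E_\gamma\chi(L-s_i'(m'(F)))$. By (2), the latter is at most $e^{-L+1/2}$.

By Markov's inequality, the second hypothesis of Lemma 4 thus holds at $\Pi F$ outside a set of negligible $\nu$-measure. Comparison with $\Delta(\mathbb E_\gamma F)$ gives $\|\Delta(\Pi F)\|_{L^2(\nu)}\le C\sqrt N$. Hence $\mathbb E_\nu|\Delta(\Pi F)|$ is negligible. With (14), this proves the claim.

*Claim 2: $\limsup_{h\to0}\limsup_{j\to\infty}\mathbb P_\omega(S\text{ is not tame})$ is negligible.*

Let $\mathcal B$ be the closed set of points $x$ for which $\{i:s_i'(m'(x/r))\le3L\}$ is not tame. If $S$ is not tame, (2) shows that $X_j^\omega\in\mathcal B$ with $\gamma$-probability at least $1/2$.

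Given $Y=y$, let $(Z,X)$ have the law of $(y+MG,\ y+MG+rG')$ conditioned on the second component lying in $\Omega$. By (10), $X_j^\omega$ converges in law to $Z$ as $h\to0$ and $hj\to\infty$. The double upper limit is therefore at most $2\,\mathbb P(Z\in\mathcal B)$.

Given $Z$, the vector $X/r$ has law $\pi'_{Z/r}$. So by (2), if $Z\in\mathcal B$, the set $\{i:s_i(X)\le4rL\}$ fails to be tame with conditional probability at least $1/2$. But $4rL\le L^{-6}$, and $X\sim\pi_y$ given $Y=y$. Proposition 3 and the hypothesis on $Y$ prove the claim. ∎

## Appendix D: proof of Proposition 5

### Lifting

For level $l$, put $\theta=\eta/\rho_l$. Consider the polyhedron in $\mathbb R^{d+n}$ with constraints
$$\frac{a_i\cdot x+\theta x_i'-b_i/\rho_l}{\sqrt{1+\theta^2}}\ge0.$$
Its Gram matrix is $(\Gamma+\theta^2I)/(1+\theta^2)$, and $(v,\theta\mathbf 1)/\sqrt{1+\theta^2}$ satisfies (1). So it is admissible. Let $U_l$ be its potential. Then $V_l(z)=U_l(z/\rho_l,0)$, and
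$$\nabla U_l(z/\rho_l,0)=\big(\rho_l\,g_l(z),\,-q_l(z)\big),$$
where $q_l(z)$ is the conditional mean of the latent vector $x'$. By the tower property, $q_l(z)=\mathbb Eq_{l+1}(Y)$ for $Y\sim\pi_{l,z}$. The mean of the lifted law lies in the lifted polyhedron, so
$$s_i\big(z-\rho_l^2g_l(z)\big)+\eta\,q_{l,i}(z)\ge0.\tag{15}$$

Put $u_{l,i}(z)=(s_i(z)+\eta L/4)/\rho_l$. Call $z$ *good at level $l$* if $u_{l,i}(z)\ge-L/4$ and $q_{l,i}(z)\le L/4$ for all $i$. By (3),
$$\rho_l|g_l(z)|\le3L\sqrt{Kn}\qquad\text{whenever }u_{l,i}(z)\ge-L/2\text{ for all }i.\tag{16}$$
With $\chi(t)=\log(1+e^t)$ as before, define
$$\Xi_l(z)=\sum_i\Big\{\chi\big(-u_{l,i}(z)-L/4\big)+\chi\big(q_{l,i}(z)-L/4\big)\Big\}.$$
At a point that is not good, $\Xi_l\ge\log2$.

### One level

**Lemma 6.** *Let $z$ be good at level $l$. Run (5) with drift $g_{l+1}$ and innovations $\nu$, and let $Z$ be the iterate at a uniformly chosen time $j<J$. Then $\rho_{l+1}|\mathbb Eg_{l+1}(Z)-g_l(z)|$ is negligible. Moreover, $\mathbb E\,\Xi_{l+1}(Z)$ exceeds $e^{c^2/2}\Xi_l(z)$ by at most a negligible amount.*

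*Proof.* First let $Y\sim\pi_{l,z}$. By (4), (15) and $q_{l,i}(z)\le L/4$,
$$\mathbb E\,u_{l+1,i}(Y)\ge\frac{\rho_{l+1}}{\rho_l}\,u_{l,i}(z)\ge\min\{u_{l,i}(z),0\}.\tag{17}$$
Both $u_{l+1,i}(Y)$ and $q_{l+1,i}(Y)$ are $c$-Lipschitz functions of $\zeta=(Y-z)/\tau_l$. For any such function $f$, Jensen's inequality and (2) give $\mathbb E\chi(f)\le e^{c^2/2}\chi(\mathbb Ef)$. Hence
$$\mathbb E\,\Xi_{l+1}(Y)\le e^{c^2/2}\big(\Xi_l(z)+ne^{-L/4}\big).\tag{18}$$

It remains to compare $Z$ with $Y$. The sequence $X_j=(Y_j/\rho_{l+1},0)$ is the chain (9) with $W=U_{l+1}$, $M\zeta=(c\zeta,0)$, $\omega_j=\xi_j$ and constant $y$. Explicitly,
$$X_j=y+MO_j-MM^T\sum_{t<j}h(1-h)^{j-1-t}\,\nabla W(X_t),\tag{19}$$
where $O_j$ is a linear function of $\xi$ of norm at most $\sqrt2$. Lemma 2 and induction give $\langle X_j\rangle(1)\le2c$. So $X_j$ is $1$-regular and $2c$-Lipschitz.

Under $\gamma$, (10) and (16) show that $\mathcal W_2(\zeta_j,\zeta)$ is negligible for each $j\ge L/h$. It is also negligible on average over $j<J$. For $j\ge L/h$, (17) and (2) then give $u_{l+1,i}(Y_j)\ge-L/2$ for all $i$, except with negligible probability. On that event, every lifted constraint function is at least $-L$ at $X_j$.

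Proposition 4 now makes $\operatorname{def}(\nabla W,X_j)$ negligible for $j\ge L/h$. The earlier times form a negligible fraction of all times and are covered by (8). By (13), both
$$\mathbb E_\nu|X_j-\Pi X_j|\qquad\text{and}\qquad\mathbb E_\nu\big|\nabla W(X_j)-\Pi(\nabla W(X_j))\big|$$
are negligible on average over $j$.

Let $f$ be a $1$-Lipschitz affine function of $X_j$ or of $\nabla W(X_j)$. By (7) and Proposition 1, the time-averaged means of $f$ and of $\chi(f)$ change negligibly when $\nu$ is replaced by $\gamma$. By the Wasserstein bound, they change negligibly again when $Y_j$ is replaced by $Y$. The lemma follows from (4) and (18). ∎

### All levels

Let $Z_0=tv$. Given $Z_l$, draw $Z_{l+1}$ as in Lemma 6, with fresh innovations.

*The centres stay good.* Since $K\le L/8$, one has $u_{0,i}(Z_0)\ge-L/8$. The potential $U_0$ is a nonincreasing function of the numbers $a_i\cdot x+\eta x_i'$. Thus $q_{0,i}\ge0$ and $-\eta g_0=\sum_iq_{0,i}a_i$. By (1) and (16), $\sum_iq_{0,i}(Z_0)\le\eta|v||g_0(Z_0)|\le1$. So $\Xi_0(Z_0)$ is negligible.

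Iterate Lemma 6 up to the first level whose centre is not good. Both $\ell$ and $e^{c^2\ell}$ are at most $\eta^{-C}$. By Markov's inequality, the probability that some $Z_l$ is not good is at most $\eta^{-C}$ times a negligible quantity.

*Crude bounds.* Applying (16) at $Kv$, and using $\nabla^2V_l\preceq\rho_l^{-2}I$, gives $\rho_l^2|g_l(z)|\le|z|+\eta^{-1}$ for every $z$. By (19),
$$\|Z_{l+1}\|_{L^2}\le(1-c^2)^{-1}\big(\|Z_l\|_{L^2}+2\eta^{-1}\big).$$
So $Z_l$, $g_l(Z_l)$ and $\nabla V(Z_\ell)$ have $L^2$ norms at most $\eta^{-C}$.

*Propagation.* The function $V$ is convex with Hessian at most $(n/\eta^2)I$, so $\nabla V$ is $(\eta^2/n)$-cocoercive. By Lemma 1, $\hat g_l$ is $\beta_l$-cocoercive, with
$$\beta_l=\eta^2/n+(\rho_l^2-\rho_\ell^2)/4\ge\rho_l^2/4.$$
The amplification factors in Lemma 1 multiply to $(\beta_0/\beta_\ell)^5\le\eta^{-15}$. Therefore
$$|\hat g_0-g_0|(Z_0)\le\eta^{-15}\,\mathbb E\Big[\sum_{l<\ell}|\mathcal T_lg_{l+1}-g_l|(Z_l)+|\nabla V-g_\ell|(Z_\ell)\Big].\tag{20}$$

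At good centres, Lemma 6 bounds each term of the sum by $\eta^{-C}$ times a negligible quantity. For the last term, $g_\ell(z)$ is the mean of $\nabla V$ under a law with mean $z-\rho_\ell^2g_\ell(z)$ and covariance at most $\rho_\ell^2I$. So at a good centre, (16) gives
$$|\nabla V-g_\ell|\le n\eta^{-2}\rho_\ell\big(3L\sqrt{Kn}+\sqrt d\big)\le\eta^{16}.$$
The other centres are handled by the crude bounds and the Cauchy–Schwarz inequality.

Thus (20) is at most $\eta+\eta^{-C}CN^Ce^{-L/C}$. Since $\eta^{-1}=(NL/\varepsilon)^4$, this is at most $2\eta$ when $C_0$ is large enough.

*Implementation.* Replacing $\upsilon_i$ by $1/2$ moves each coordinate of $\xi$ by at most $C2^{-B/2}$ in mean. The sum over all $p\le e^{3L}$ coordinates is negligible. One step of (5) with drift $\hat g_{l+1}$ is nonexpansive in $\zeta$. So $\mathcal T_l\hat g_{l+1}$ changes, uniformly in $z$, by at most $\eta^{-3}$ times a negligible quantity.

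All iterates have size at most $\exp(L^C)$, and rounding to $L^C$ binary digits gives an error of the same kind. By Lemma 1, these errors are amplified by at most $\eta^{-15}$. Their total is at most $\eta$ for large $C_0$. ∎
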